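# The Approximation Threshold of Computation and Communication Co-Design with Coupled Submodular Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that monitor a changing environment must decide how long to process their measurements and how to share a channel on which transmissions cannot be interrupted. We study this co-design problem when the agents' information overlaps, so that the cost does not split into one term per agent. Performance is measured by the *gain*, the time-average reduction in cost relative to receiving no updates. We assume that the gain is a sum of submodular functions of the ages, each with a single time scale. The time scales and the transmission times may be arbitrarily far apart. We give a randomized algorithm that chooses constant processing times and a cyclic schedule achieving a fraction $1-1/e-\varepsilon$ of the optimal gain. For fixed $\varepsilon$, it runs in polynomial time when durations are written in unary. No larger constant is achievable unless NP = RP. For given processing times, we also show that a simple index policy achieves half of the optimal gain without the time-scale assumption. The results cover occupancy grid mapping with overlapping fields of view, when each cell is estimated from its most reliable reading.

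**Index Terms:** Age of Information; co-design; submodular optimization; non-preemptive scheduling; robotics.

## I. Introduction

A robot that processes its measurements for longer sends more accurate updates. Those updates are also older, and their size changes. When a team shares one channel, each robot's processing time therefore affects every other robot, and processing should be designed together with the schedule.

Tripathi, Ballotta, Carlone and Modiano [1] formulated this problem using the Age of Information (AoI). They assign a separate cost to each agent, choose processing times through a Lagrangian relaxation, and schedule with a Whittle index. Their method performs well in simulations but has no worst-case guarantee. They leave costs that are coupled across agents as an open direction. Such costs arise as soon as two robots can see the same place.

Three difficulties meet in the coupled problem. The value of an update depends on what the other agents have sent. Each agent must commit to one processing time. Finally, a long transmission silences all other agents, and the harm depends on which processing times they chose. This paper determines how closely an efficient algorithm can approach the optimum when all three are present.

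**Related Work.** The model of [1] builds on the delay-accuracy trade-off of [2] and the index policy of [3]. Later work selects feature lengths together with the schedule [4] and gives Lagrangian heuristics for updates of unequal length [5], again with separable costs.

For correlated sources with one-slot updates, constant factors are known for a probabilistic correlation model [6] and for Wiener processes [7]. General coupled costs are replaced by separable ones in [8], with an error that is small when correlation is weak. Index policies have also been proposed for overlapping coverage [9] and for restless bandits with submodular rewards [10]. Zhang, Sun and Ji [11] allow general coupled costs and unequal transmission times, with fixed processing times. Their optimal algorithm is exponential in the number of sources.

Closest in method are recharging bandits [12] and recurrent submodular welfare [13]. The latter has the tight ratio $1-1/e$. In both models an action takes one slot, and there is no processing time to choose. We know of no earlier polynomial-time constant factor for coupled gains with unequal transmission times.

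We borrow several tools: evenly spaced requests with a random offset [12]–[14], separation of scales by the pigeonhole principle [12], [15], [16], shifted grids [17], continuous greedy [18], and enumeration of large items [19].

**Contributions.** First, we show that $1-1/e$ is the approximation threshold of co-design when the gain is a sum of submodular components with one time scale each (Section III). The main step is structural. Every schedule can be replaced, with little loss, by a nested template with a bounded number of parameters, however many time scales the schedule uses.

Second, we give an index policy for coupled submodular gains that achieves half of the optimum for given processing times (Section IV). Third, we verify the assumptions for overlapping maps and for separable costs that saturate (Section V).

## II. Problem Formulation

Time is slotted and there are $N$ agents. Agent $i$ chooses a processing time from a finite set $\mathcal T_i$ and keeps it forever. We call a pair $j=(i,\tau)$ a *mode* and write $\mathcal M$ for the set of modes.

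An update in mode $j$ occupies the channel for $r_j\ge1$ consecutive slots and is delivered in the last of them. Transmissions cannot overlap, and the channel may idle. As in [1], the waiting time in the buffer is treated as a constant, so a delivery resets the AoI to a known value $\Delta_j$.

Let $a_j(t)$ be the number of slots since the last delivery in mode $j$, or $\infty$ if there has been none. The AoI is $\Delta_j+a_j(t)$. For a cost $J$, the gain is
$$U(a)=J(\infty)-J(a)=\sum_{k\in\mathcal K}U_k(a).$$
A component $k$ may be, for example, one cell of a map. Each $U_k$ is defined on all of $\{0,1,\dots,\infty\}^{\mathcal M}$, and the algorithm can evaluate it. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $a+s$ for adding $s$ to every coordinate.

A finite multiset $D$ of deliveries, each a mode and a time, determines ages $a^D(t)$. Its total gain is
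$$W_k(D)=\sum_{t\in\mathbb Z}U_k(a^D(t)),\qquad W=\sum_kW_k .$$
This is defined even if $D$ is infeasible. For a set function $f$, we write $f(C\mid D)=f(C\cup D)-f(D)$, where unions keep multiplicities.

**Assumption 1 (Diminishing Returns).** Each $U_k$ is nonincreasing, $U_k(\infty)=0$, $W_k$ is finite, and
$$U_k(a\wedge a')+U_k(a\vee a')\le U_k(a)+U_k(a').$$

Thus, refreshing one agent helps less when the others are fresh.

**Assumption 2 (One Time Scale per Component).** There are a constant $\kappa\ge1$ and known numbers $w_k>0$ such that, for every $D$ and every integer $s\ge1$:

- (i) moving each delivery earlier by between $0$ and $s$ slots reduces $W_k(D)$ by a fraction at most $\kappa\sqrt{s/w_k}$;
- (ii) at most a fraction $\kappa\sqrt{w_k/s}$ of $W_k(D)$ is collected $s$ or more slots after the last delivery.

By translation, (i) also holds for moving deliveries later. Let $H$ be the least integer that is at least every $r_j$ and every $w_k$.

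> **Problem 1 (Coupled Co-design).** Choose one mode per agent and a causal scheduling policy to maximize
> $$\limsup_{T\to\infty}\ \mathbb E\Big[\frac1T\sum_{t=1}^{T}U(a(t))\Big].$$
> The supremum is denoted by $\mathrm{OPT}$.

**Remark 1.** Maximizing gain is equivalent to minimizing cost, but our ratios refer to the gain. The cost without updates must be finite. This includes map entropy and excludes the linear ride-sharing cost of [1].

**Lemma 1.** Under Assumption 1, the following hold.

- (a) The difference $U_k(x\wedge y)-U_k(x)$ is nondecreasing in $x$. The function $W_k$ is monotone and submodular.
- (b) List the deliveries of $D$ in time order, breaking ties arbitrarily. Increasing the distances between consecutive deliveries does not decrease $W_k$.
- (c) Let $C$ and $C'$ be random multisets of deliveries in one common mode. If $C$ meets every interval with at least the probability that $C'$ does, then $\mathbb EW_k(C\mid D)\ge\mathbb EW_k(C'\mid D)$ for every fixed $D$.

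*Proof.* See Appendix A. ∎

## III. A Frame Relaxation

The relaxation in [1] constrains only the average channel use. This is too weak to certify a ratio above $1/2$.

To see this, let agent 1 send one-slot updates, each giving unit gain for $w$ slots. Let agent 2 send updates of $R\gg w\gg1$ slots, each giving a separate unit gain for $R$ slots. The relaxation has value at least $2-1/w$. If agent 2 actually uses a fraction $y$ of the channel, the two gains are at most $1-y+w/R$ and $y$. Their sum is at most $1+w/R$.

We therefore build a relaxation that records where the long transmissions are.

### A. Frames

Let $\delta\le1/10$ be a small constant multiple of $\varepsilon$, and let $h_0=\lceil\delta^{-1}\ln\delta^{-1}\rceil$. Choose a power of two $Z$ such that $\zeta=1/Z$ satisfies
$$\zeta\le\delta/(40h_0),\qquad \kappa\sqrt{2\zeta}\le\delta. \tag{1}$$
Appendix B fixes powers of two $Z^3=\Gamma_0<\dots<\Gamma_{h_0}$ that depend only on $\varepsilon$ and $\kappa$. Put $\gamma=1/\Gamma_{h_0}$, and let $T_0$ be the least power of two that is at least $\Gamma_{h_0}H$. Throughout, $O(\cdot)$ hides absolute constants.

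> **Definition 1.** A *frame* of height $h$ has a length $T\ge\Gamma_h$, which is a power of two, and an integer budget $0\le b\le T$. It consists of $m$ identical *rounds* of length $S$. Each round opens with a *gate*, a point at which transmissions may be inserted.
>
> If $h=0$, then $m=T$, $S=1$, and the gate is followed by one idle slot.
>
> If $h\ge1$, the gate is followed by *blocks* of $B$ slots, each cut into *segments* of $c$ slots. Here $c\le B$ are powers of two, $B\ge Z^2$, and
> $$Q=Z^3\,4^{B/c}B,\qquad ZQ\le\min\{T,\Gamma_hc\},\qquad m=T/Q .$$
> The *layout* of a block is a family of disjoint runs of consecutive segments, called *reservations*. For each layout, every other segment either is idle or holds a child frame of height $h-1$ and length $c$. Each layout $\beta$ in use appears $g_\beta\ge Z^2$ times in a round, and $S=B\sum_\beta g_\beta\le2Q$.

These lengths are nominal, since the final schedule takes somewhat longer. The root frame has height $h_0$ and length $T_0$. Its descendants form a tree whose size is bounded in terms of $\varepsilon$ and $\kappa$.

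Let $n_v$ be the number of times that frame $v$ occurs when all repetitions are written out. The root is *tight* if
$$\sum_vn_v\big[(m_vS_v+b_v-T_v)^++\zeta T_v\big]\le2\delta T_0. \tag{2}$$

At a frame of positive height, a number $x>0$ is

- *long* if $x\ge ZQ$;
- *medium* if $Zc\le x\le B/Z^2$;
- *short* if $x\le c/\Gamma_{h-1}$.

The two remaining intervals are the *gaps*. If $c=1$, we instead call every $x\le B/Z^2$ medium and nothing short. At height $0$, every number is long.

All transmission times and time scales *reach* the root. A number reaches a child if it reaches the parent and is short there. Hence a number that reaches a frame is at most $T/\Gamma_h$.

### B. Solving the Relaxed Problem

The gates and reservations of the tree are its *ports*. Their number is bounded by a constant $P$, although each port occurs many times.

Suppose that $r_j$ reaches a frame. Its gate *admits* mode $j$ if $r_j$ is long. One of its reservations, of length $\ell$, admits $j$ if $r_j$ is medium and $r_j\le(1+4\zeta)\ell$.

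A *plan* consists of a mode $j$ and intensities $x_p\ge0$, which vanish at the ports $p$ that do not admit $j$. Its *usage* of a reservation is $x_p$, and a reservation has capacity $1$. Its usage of a gate is $mr_jx_p/T$, and a gate has capacity $b/T$.

A plan generates random *requests* as follows. List all port occurrences in time order, and lay half-open intervals of the corresponding lengths $x_p$ end to end. Draw $\theta$ uniformly from $[0,1)$. Each point of $\theta+\mathbb Z$ that falls in an interval is a request to send mode $j$ at that occurrence. For any run of consecutive occurrences,
$$\Pr(\text{some request in the run})=\min\{1,\text{ total intensity of the run}\}. \tag{3}$$

Each component $k$ evaluates requests at its own resolution, in groups that we call *views*. Suppose that $w_k$ reaches frame $v$.

- If $w_k$ is long, each occurrence of $v$ is a view. Every request inside round $u$, including requests in descendants, has position $uS$.
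- If $w_k$ is medium, each block is a view. Every request inside segment $u$ has position $uc$, where a request at a reservation belongs to its last segment. Each request at the gate of $v$ is a view by itself.
- If $w_k$ is short, each request at the gate or a reservation of $v$ is a view by itself. The children supply the remaining views.
- If $w_k$ lies in a gap, there are no views of $k$ inside $v$.

For a multiset $R$ of requests, let $R_V$ be those in view $V$, regarded as deliveries at their positions. Define
$$\Psi(R)=\sum_k\ \sum_{\text{views }V\text{ of }k}W_k(R_V).$$
The single-request views contribute a linear function. By Lemma 1, $\Psi$ is monotone and submodular.

A *guess* consists of a tight root and at most $2P/\gamma$ agents, each with a fixed mode. Each of these agents is replaced by $2/\gamma$ *players* restricted to that mode. Every other agent is one player and may use any of its modes. With $N'$ players in total, a plan is *allowed* if all its usages are multiples of $\gamma/(2N')$ in $[0,\gamma]$.

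> **Problem 2 (Relaxed Problem).** Given a guess, choose a distribution over allowed plans for each player. At every port, the expected total usage may exceed the capacity by at most $\zeta$. Maximize $\mathbb E\Psi(R)$, where the players draw their plans and requests independently.

The next lemma is the main step.

**Lemma 2.** For some guess, there are allowed plans, one per player, that satisfy the constraints of Problem 2 and whose requests $C_i^*$ satisfy
$$\Psi(R)+\sum_i\mathbb E\Psi(C_i^*\mid R)\ge(1-6\delta)\,T_0\,\mathrm{OPT} \tag{4}$$
for every fixed multiset $R$ of requests.

*Proof.* See Appendix B. ∎

**Lemma 3.** Continuous greedy computes a feasible solution of Problem 2 in polynomial time. For the guess of Lemma 2, with probability at least $1-\delta$, this solution has $\mathbb E\Psi(R)\ge(1-1/e-O(\delta))\,T_0\,\mathrm{OPT}$.

*Proof.* See Appendix C. ∎

### C. Constructing a Solution to Problem 1

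Requests may collide. Algorithm 1 first spreads them over equivalent reservations. It then delays the rest of the schedule whenever a collision remains.

**Algorithm 1: Coupled Co-design.** For every guess:

1. Solve Problem 2 as in Lemma 3, and draw the plans and requests. This fixes one mode per agent.
2. In each round and for each reservation, collect the requests at its $g_\beta$ occurrences. Redistribute them uniformly at random, subject to the numbers per occurrence differing by at most one.
3. Traverse the frame in time order, sending the requests at each port one after another. At a reservation of length $\ell$, first idle for $(\ell-r)^+$ slots, where $r$ is the length of its first transmission. Idle segments and empty reservations keep their lengths.
4. Idle for $\lfloor\zeta r\rfloor$ slots after each transmission of length $r$, and for $\zeta B$ slots after each block. At the end of each occurrence of a frame, idle until it has lasted at least $T$ slots, and then for $\zeta T$ more.
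5. Repeat the resulting schedule cyclically and compute its time-average gain.

Return the best solution found.

**Lemma 4.** For any guess and any feasible solution of Problem 2, the resulting schedule has expected time-average gain at least $(1-2\delta)\,\mathbb E\Psi(R)/T_0-O(\delta)\,\mathrm{OPT}$.

*Proof.* See Appendix D. ∎

**Theorem 1.** Fix $\varepsilon>0$ and $\kappa$. Under Assumptions 1 and 2, Algorithm 1 returns constant processing times and a cyclic schedule with expected time-average gain at least
$$(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
Its running time is polynomial in $|\mathcal M|$, $|\mathcal K|$ and $H$.

*Proof.* The guarantee follows from Lemmas 3 and 4. A root is described by a bounded number of integers, each at most $T_0$, and a bounded number of layouts. Hence there are polynomially many guesses. Each player has at most $|\mathcal M|(2N'+1)^P$ allowed plans. By (2), $\sum_vn_vT_v\le ZT_0$, so the written-out frame, the requests and the schedule all have polynomial size. ∎

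The constant cannot be improved.

**Theorem 2.** Unless NP = RP, for no $\varepsilon>0$ does a randomized polynomial-time algorithm achieve expected gain $(1-1/e+\varepsilon)\,\mathrm{OPT}$ under Assumptions 1 and 2. This holds even with $\kappa=1$, identical agents, one-slot updates, and accuracy that is nondecreasing in the processing time.

*Proof.* See Appendix E. ∎

## IV. Index Scheduling for Coupled Gains

The degree of the polynomial in Theorem 1 is very large. Once the processing times are fixed, a much simpler policy has a slightly weaker guarantee.

An *action* $j$ either sends an update from one agent or idles for one slot. Taken at ages $a$, it lasts $r_j$ slots and leads to ages $a^j$. These equal $a+r_j$, with coordinate $j$ reset to $0$ if the action is a transmission. Let $V(a)=\sum_{s\ge0}U(a+s)$ be the gain still to come if nothing more is sent.

> **Definition 2.** The index of action $j$ at ages $a$ is
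> $$I_j(a)=\frac1{r_j}\Big[\sum_{s=0}^{r_j-1}U(a+s)+V(a^j)-V(a+r_j)\Big].$$

The sum is the gain collected while the channel is occupied, which accounts for blocking. The difference is the value that the update adds to the information already held, which accounts for overlap.

**Algorithm 2: Index Scheduling.** Whenever the channel becomes free, take an action of largest index.

**Theorem 3.** Suppose that Assumption 1 holds. Fix the processing times, and let $\mathrm{OPT}_\tau$ be the optimal gain for them. Then $\max_jI_j(a)\ge\mathrm{OPT}_\tau$ for every $a$, and Algorithm 2 has time-average gain at least $\mathrm{OPT}_\tau/2$.

*Proof.* See Appendix F. ∎

## V. Applications

The claims in this section are proved in Appendix G.

### A. Multi-agent Mapping with Overlapping Regions

As in [1], cell $k$ of an occupancy grid flips in each slot with probability $p_k\in(0,1/2)$. Put $\rho_k=1-2p_k$.

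An update in mode $j$ reports the cell with error probability $(1-\mu_{jk})/2$. The reliability $\mu_{jk}\in[0,1]$ is known to the base station and may be drawn independently for each update. The value $0$ means that the cell was not seen. Any number of agents may see the same cell.

The base station estimates each cell from the reading that is currently most reliable. The expected reduction in entropy is
$$U_k(a)=\mathbb E\max_j\ \phi\big(\mu_{jk}\,\rho_k^{\Delta_j+a_j}\big),\qquad \phi(\mu)=1-h_2\Big(\frac{1-\mu}2\Big), \tag{5}$$
where $h_2$ is the binary entropy function.

For disjoint regions, this is the entropy objective of [1]. For overlapping regions with $\mu_{jk}\in\{0,1\}$, it is the exact Bayesian entropy reduction given the latest updates. Both assumptions hold with $\kappa=1$, for all flip probabilities and reliabilities.

The same is true for unit-variance Gauss–Markov cells under squared error. There, $\rho_k\in(0,1)$ is the one-step correlation, $\mu_{jk}$ is the correlation of a reading with the cell, and $\phi(\mu)=\mu^2$.

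The base station might instead fuse all the latest Gaussian readings with a Kalman filter. For fixed reliabilities and independent noises, Algorithm 1 applied to a surrogate then achieves the ratio $\frac34(1-1/e-\varepsilon)$.

### B. Separable Costs

Consider the costs $J_i(\tau_i,A_i)$ of [1]. Suppose that each is nondecreasing in the AoI and reaches a finite value, independent of $\tau_i$, within $H$ slots of a delivery. Then both assumptions hold with $\kappa=1$, whatever the shape of the costs.

## VI. Conclusion

For gains that are sums of submodular components with one time scale each, the approximation threshold of co-design is $1-1/e$. Unequal, non-preemptive transmissions cause no loss beyond what is unavoidable with one-slot updates. For given processing times, an explicit index achieves $1/2$.

It remains open whether Theorem 1 holds without Assumption 2, and whether its ratio can be reached in a practical running time.

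## Appendix

### A. Proof of Lemma 1

(a) Let $x\le x'$. Apply Assumption 1 to $x$ and $x'\wedge y$. Since $x\vee(x'\wedge y)\le x'$, monotonicity gives
$$U_k(x\wedge y)+U_k(x')\le U_k(x)+U_k(x'\wedge y).$$
This is the first claim. The second follows because $a^{C\cup D}=a^C\wedge a^D$.

(b) Split $D$ into an initial part $D_1$ and the rest $D_2$. It suffices to move $D_1$ one slot earlier, which leaves $W_k(D_1)$ unchanged. The terms of $W_k(D_2\mid D_1)$ vanish before the first delivery of $D_2$. From then on, the move increases $a^{D_1}(t)$ by one, so by (a) no term decreases.

(c) At each time $t$, the marginal gain is a nonincreasing function of the one age that $C$ or $C'$ determines. By hypothesis, this age is stochastically smaller under $C$. ∎

### B. Proof of Lemma 2

We may assume $\mathrm{OPT}>0$. Let $D^*$ maximize $W$ among feasible schedules that fit in $T_0$ slots and use one mode per agent.

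Cut any infinite schedule into windows of $T_0-H$ slots. The transmissions delivered in one window fit in $T_0$ slots. Since $W$ is subadditive,
$$W(D^*)\ge(T_0-H)\,\mathrm{OPT}\ge(1-\delta)\,T_0\,\mathrm{OPT}. \tag{6}$$
All plans below use the modes of $D^*$.

For $d\in D^*$, give the pair $(d,k)$ the *credit* $W_k(d\mid\text{earlier deliveries of }D^*)$. The credits sum to $W(D^*)$. By submodularity, for any translate $D$ of a subset of $D^*$,
$$W_k(D)\ge\sum_{d\in D}\operatorname{credit}(d,k). \tag{7}$$

**Part 1: Building the frames.** The construction is recursive. At height $h$ and length $T$, its input is a random schedule $D$ in slots $0,\dots,T-1$. This schedule is a translate of a subset of $D^*$, it is not always empty, and its transmission times reach the frame. The root receives $D^*$.

Let $\lambda\le T$ be the expected total transmission time of $D$. Let $\Phi$ be its expected total credit, summed over all components. The output is a frame, intensities for each agent, and a random subset of $D$ whose members we call *survivors*.

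At height $0$, all transmissions survive and $b=\lceil\lambda\rceil$. An agent's gate intensity is its expected number of transmissions divided by $m$. At height $h\ge1$, there are four steps.

*Step 1: Choose the scales.* Let $q$ be the largest length such that transmissions of length at least $q$ contribute at least $\delta\lambda$ to $\lambda$. Put $\Lambda=Z\Gamma_{h-1}$.

If $q<2\Lambda^{Z+1}$, set $c=1$. Otherwise, let $q'$ be the largest power of two that is at most $q$. The candidates for $c$ are $q'/\Lambda^s$ for $s=1,\dots,Z$. They exceed $1$, and their gaps $(c/\Gamma_{h-1},Zc)$ are disjoint and lie below $q$.

Given $c$, there are $Z$ candidates for $B$. The first, $B_1$, is the least power of two that is at least $Z^2q$. The others are $B_{s+1}=Z^3Q_s$, where $Q_s=Z^34^{B_s/c}B_s$. Their gaps $(B_s/Z^2,ZQ_s)$ are disjoint and lie above $q$. Thus $q$ is medium for every choice.

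We always have $1\le q/c\le2\Lambda^{Z+1}$. So $ZQ_Z/c$ is bounded in terms of $Z$ and $\Gamma_{h-1}$ alone. We define $\Gamma_h>\Gamma_{h-1}$ as a power of two above this bound. Then $ZQ\le\Gamma_hc\le\Gamma_hq\le T$, as Definition 1 requires.

A gap *hits* $(d,k)$ if it contains $w_k$ or the length of $d$. Among $Z$ disjoint gaps, one hits expected credit at most $2\zeta\Phi$. Choose $c$ and then $B$ in this way. Discard the transmissions whose lengths lie in the chosen gaps.

*Step 2: Cut into blocks.* Lay down a grid of blocks and segments, with an offset uniform in $\{0,\dots,B-1\}$. Discard each medium transmission that crosses a block boundary and each short one that crosses a segment boundary. Each is discarded with probability at most $\zeta$.

Keep the blocks that meet $[0,T)$ and are not contained in a long transmission. For each remaining medium transmission, the segments contained in it form a reservation. If the transmission has length $r$, the reservation has length $\ell\ge r-2(c-1)$, and so it admits that mode. The remaining short transmissions lie outside the reservations.

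Let $\nu_\beta$ be the expected number of kept blocks with layout $\beta$. Let $b_0$ be the expected total length of the long transmissions. By the choice of $q$, we have $b_0\le\delta T$. At most $T/B+1$ blocks meet $[0,T)$. A long transmission has length $r\ge ZB$ and contains between $r/B-2$ and $r/B$ blocks. Hence
$$T-b_0\le B\sum_\beta\nu_\beta\le T+B-(1-2\zeta)b_0 .$$

*Step 3: Form the rounds.* Set $b=\lceil b_0\rceil$, and set $g_\beta=\lceil\nu_\beta/m\rceil+Z^2$ whenever $\nu_\beta>0$. There are at most $4^{B/c}$ layouts, so
$$mg_\beta\ge\nu_\beta,\qquad B\sum_\beta(mg_\beta-\nu_\beta)\le2\zeta T. \tag{8}$$
Since $1\le B\le\zeta T$, it follows that
$$mS\ge(1-\delta)T,\qquad mS+b\le(1+6\zeta)T. \tag{9}$$
In particular, $S\le2Q$.

*Step 4: Recurse.* Define a random *typical block* of layout $\beta$ by
$$\mathbb Ef(\text{typical block})=\frac1{\nu_\beta}\,\mathbb E\sum_{\text{kept blocks of layout }\beta}f(\text{block}).$$
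For each unreserved segment, the short transmissions in that segment of the typical block form the input of a child. If this input is always empty, the segment is idle.

Each child supplies a conditional law for its survivors given its input. Apply that law to every corresponding segment of $D$. These survivors, the long transmissions and the remaining medium transmissions are the survivors of $D$.

An agent's gate intensity is its expected number of long transmissions divided by $m$. Its intensity at a reservation is the probability that it holds that reservation in the typical block. The total usage is then within capacity at every port. By (8) and induction, for each agent,
$$\text{total intensity in one occurrence of the frame}\ \ge\ \mathbb E[\text{number of survivors}]. \tag{10}$$

**Part 2: The root is tight.** Let $A_h=\sum n_vT_v$ and $L_h=\sum n_v\lambda_v$, summed over the frames of height $h$. By (9), $A_{h-1}\le(1+6\zeta)A_h$. Hence $A_h\le2T_0$ for all $h$.

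Short transmissions are shorter than $q$, so they contribute at most $(1-\delta)\lambda$. The extra blocks in (8) add at most $2\zeta T$. Therefore
$$L_{h-1}\le(1-\delta)L_h+4\zeta T_0,\qquad\text{and so}\qquad L_0\le(\delta+4\zeta h_0)T_0 .$$
The bracket in (2) is at most $7\zeta T_v$ at positive height and at most $\lambda_v+2\zeta T_v$ at height $0$. Thus the sum in (2) is at most $L_0+14\zeta(h_0+1)T_0\le2\delta T_0$.

**Part 3: Little credit is lost.** Call $(d,k)$ *lost* if $d$ is discarded, or if a gap of a frame through which $d$ passes hits the pair. One level loses expected credit at most $5\zeta\Phi$. The credits of the children, weighted by $\nu_\beta$, sum to at most $\Phi$. By induction, the expected total loss is at most $5\zeta h_0W(D^*)\le\delta W(D^*)$.

**Part 4: The views retain the remaining credit.** Consider a view $V$ that is a frame or a block. An agent's intensity at a position of $V$ is its total intensity over the port occurrences with that position.

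A *witness* for $V$ is a random multiset $D_V$ of deliveries at the positions of $V$. We require that each agent's expected number of deliveries at each position is at most its intensity there.

Define the *$k$-value* of an occurrence of a frame as the sum of two quantities. The first is the sum of $\mathbb EW_k(D_V)$ over the frame and block views of $k$ that it contains, including itself. The second is the expected contribution to $\Psi$ of the single-request views of $k$ inside it.

We claim that, whenever $w_k$ reaches the frame, there are witnesses for which the $k$-value is at least $1-4\delta$ times the expected credit of the pairs $(d,k)$ that are not lost. We use induction on the height. If $w_k$ lies in a gap, all these pairs are lost and there is nothing to prove.

*Case 1: $w_k$ is short.* By (7), a single request is worth at least the credit of any delivery in the same mode. By (8), the single-request views therefore account for the long and medium survivors. Induction and (8) account for the short ones.

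*Case 2: $w_k$ is medium.* Single-request views account for the long survivors. For a block of layout $\beta$, take the medium and short survivors of a typical block. Move each delivery back to the start of its segment, or of the last segment of its reservation.

This is a witness, by the choice of intensities and by (10) for the children. Each delivery moves by at most $2(c-1)\le2\zeta w_k$ slots. By (1), (7) and Assumption 2(i), the witness retains a fraction $1-\delta$ of its credit. Summing over blocks and using (8) proves the claim.

*Case 3: $w_k$ is long.* Let $m'=\max\{m,\lceil(1+\zeta)T/S\rceil\}$. We have $S\le2\zeta T$ and $mS\ge(1-\delta)T$, also at height $0$. Hence $m/m'\ge1-2\delta$.

Shift all survivors by one uniformly random integer modulo $m'S$. Keep those that land in $[0,mS)$, and round their times down to multiples of $S$. Each survivor lands at each of the $m$ positions with probability $1/m'\le1/m$. The rounds are identical, so (10) shows that this is a witness.

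Before rounding, the kept deliveries form at most two translates of subsets of $D^*$. The second begins at least $\zeta T\ge Zw_k$ slots after the first ends. By (7) and Assumption 2(ii), their total gain is at least $1-\delta$ times their credit.

Rounding moves each delivery by at most $S-1\le2\zeta w_k$ slots, which costs another factor $1-\delta$. The claim follows from $(1-2\delta)(1-\delta)^2\ge1-4\delta$.

By this claim, Part 3 and (6), the $k$-values of the root sum to at least $(1-6\delta)T_0\,\mathrm{OPT}$.

**Part 5: From witnesses to plans.** All capacities are at most $1$. So at most $2P/\gamma$ agents have usage above $\gamma/2$ at some port. Put these agents and their modes in the guess.

Divide the intensities of each such agent equally among its players. In every witness, assign each of its deliveries to one of these players uniformly at random. Every player now has all usages at most $\gamma/2$.

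Round the usages up to multiples of $\gamma/(2N')$. The plans become allowed, and each total usage grows by at most $\gamma/2\le\zeta$. The witness condition holds for every player.

Fix a frame or block view $V$, and let $D_{V,i}$ be player $i$'s part of its witness. An interval of positions corresponds to a run of consecutive port occurrences. By (3) and the union bound, $(C_i^*)_V$ meets the interval with at least the probability that $D_{V,i}$ does. Lemma 1(a) and (c) give
$$\begin{aligned}\mathbb EW_k(D_V)&\le W_k(R_V)+\sum_i\mathbb EW_k(D_{V,i}\mid R_V)\\&\le W_k(R_V)+\sum_i\mathbb EW_k\big((C_i^*)_V\mid R_V\big).\end{aligned}$$
Sum over these views and over $k$, and add the linear contribution of the single-request views. This gives (4). ∎

### C. Proof of Lemma 3

We use a discrete form of continuous greedy [18], with $n=\lceil N'/\delta\rceil$ steps. It maintains the distribution of a random multiset $R_s$, starting from $R_0=\emptyset$.

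At step $s$, estimate $\mathbb E\Psi(C\mid R_s)$ for the requests $C$ of every allowed plan, drawn independently of $R_s$. By linear programming, find feasible distributions $z_i^s$ that maximize the expected sum of these estimates. To form $R_{s+1}$, each player $i$ independently, with probability $1/n$, draws a plan from $z_i^s$ and adds its requests. The output is $z_i=\frac1n\sum_sz_i^s$, which is feasible.

We first bound the sampling error. By Assumption 2(ii), sending mode $j$ once every $\lceil4\kappa^2H\rceil$ slots collects at least half of the total gain of one delivery in each period. So one delivery has total gain $O(\kappa^2H)\,\mathrm{OPT}$. By (2), a plan makes $O(ZT_0)$ requests. Each sample therefore lies between $0$ and $O(\kappa^2HZ)\,T_0\,\mathrm{OPT}$.

By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\delta T_0\,\mathrm{OPT}/N'$, with probability at least $1-\delta$. Assume that this happens, and put $F_s=\mathbb E\Psi(R_s)$.

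In a step, a given player is the only one to add requests with probability at least $(1-\delta)/n$. Comparing $z^s$ with the plans in (4) gives
$$F_{s+1}-F_s\ge\frac{1-\delta}{n}\big[(1-8\delta)T_0\,\mathrm{OPT}-F_s\big].$$
Hence $F_n\ge(1-e^{-(1-\delta)})(1-8\delta)\,T_0\,\mathrm{OPT}$.

Finally, fix the requests of all players except $i$. By submodularity, the expected marginal value of the $n$ trials of player $i$ is at most the sum of their separate expected marginal values. That sum equals the expected marginal value of one draw from $z_i$. Replacing the trials by one draw, player by player, gives $\mathbb E\Psi(R)\ge F_n$. ∎

### D. Proof of Lemma 4

**Part 1: Redistribution does not reduce $\mathbb E\Psi$.** Redistribution in a round of frame $v$ affects only the block views of that round. Fix one such block, with layout $\beta$, and write $g=g_\beta$.

The round contains at most $2Q/c\le\Gamma_h$ occurrences of reservations of $v$. A player whose mode is medium at $v$ has intensity at most $\gamma$ at each of them, and none elsewhere in the round. It therefore makes at most one request in the round. Given the reservation that it requests, the occurrence is uniform.

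Condition on all plans, on the reservation that each such player requests, if any, and on the requests of all other players. Suppose that a reservation of our block has $X$ requests in the whole round.

Both before and after redistribution, the block receives a subset of these requests that is uniform given its size. The subsets are independent across reservations. Before redistribution, the size is binomial with mean $X/g$. Afterwards, it has the same mean and equals $\lfloor X/g\rfloor$ or $\lceil X/g\rceil$.

The mean of a submodular function on a uniform subset is concave in the size of the subset. Jensen's inequality, applied to one reservation at a time, proves the claim. Let $R'$ denote the redistributed requests.

**Part 2: The schedule collects the value of the views.** Fix $k$ and a frame view. Round $u$ actually starts in some slot $t_u$ and lasts at least $S$ slots. Map each of its slots $t$ to
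$$uS+\min\{t-t_u,\,S-1\}.$$
This map preserves order and does not increase distances. By Lemma 1(b), the actual deliveries have at least the total gain of their images. Each image lies between $0$ and $S-1\le2\zeta w_k$ slots after the position of its request. By Assumption 2(i), the actual deliveries have total gain at least $(1-\delta)W_k(R'_V)$.

The same argument applies to a block view, with segments in place of rounds. In a reservation, assign $c$ actual slots to each segment except the last. Step 3 of Algorithm 1 puts all its deliveries in that last segment.

For fixed $k$, the views occupy disjoint intervals of time, and each is followed by its own idle period. A frame view has $T\ge Z^2w_k$, a block view has $B\ge Z^2w_k$, and a single request has $r\ge Z^2w_k$. So the first slot after the idle period is at least $Zw_k$ slots after the last delivery of the view.

By Assumption 2(ii), each view collects all but a fraction $\delta$ of its total gain before that slot. Other deliveries can only help. The gain $Y$ in one period of the cyclic schedule thus satisfies
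$$\mathbb EY\ge(1-2\delta)\,\mathbb E\Psi(R')\ge(1-2\delta)\,\mathbb E\Psi(R). \tag{11}$$

**Part 3: The period is close to $T_0$.** Consider one occurrence of a frame. Recall that $mS\le2T$.

The number $X$ of requests for a reservation in one round is a sum of independent Bernoulli variables, with mean at most $(1+\zeta)g$. Since $g\ge Z^2$,
$$\mathbb E\max\{g,X\}\le(1+\zeta)g+\sqrt{2g}\le(1+3\zeta)g .$$
After redistribution, the $g$ occurrences together last at most $(1+\zeta)(1+4\zeta)\,\ell\max\{g,X\}$ slots. So all reservations of the frame exceed their nominal lengths by $O(\zeta T)$ in expectation.

Let $G$ be the total transmission time requested at the gate of the frame, over all $m$ rounds. It is a sum of independent contributions of the players. Each is at most
$$r_j(mx_p+1)\le\gamma T+T/\Gamma_h\le2\zeta^2T .$$
Also $\mathbb EG\le b+\zeta T\le2T$, so $\operatorname{Var}G\le4\zeta^2T^2$. It follows that $\mathbb E((1+\zeta)G-b)^+=O(\zeta T)$.

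The idle periods after the blocks, and the last $\zeta T$ idle slots, add $O(\zeta T)$. Therefore the expected excess of the occurrence over $T$ is at most $(mS+b-T)^++O(\zeta T)$, plus the expected excesses of its children, all of which are nonnegative. Summing over the tree and using (2), the period $L$ satisfies
$$L\ge T_0,\qquad \mathbb EL\le(1+O(\delta))\,T_0. \tag{12}$$

The schedule is feasible, so $Y/L\le\mathrm{OPT}$. Hence
$$T_0\,\frac YL=Y-(L-T_0)\frac YL\ \ge\ Y-(L-T_0)\,\mathrm{OPT}.$$
Taking expectations and using (11) and (12) completes the proof. ∎

### E. Proof of Theorem 2

Feige [20] proved the following for every $\theta>0$. Given $N$ and subsets $S_1,\dots,S_l$ of a set $\mathcal K$, it is NP-hard to distinguish between two cases:

- some $N$ of the subsets cover $\mathcal K$;
- no $N$ of them cover more than a fraction $1-1/e+\theta$ of $\mathcal K$.

Fix a rational $\theta\le\varepsilon/4$, and let $\sigma=1-\theta/N$. Let $L$ be the least integer with $\sigma^L\le\theta$. Create $N$ agents, each with processing times $L,2L,\dots,lL$. Every mode has $r_j=1$ and $\Delta_j=\tau+1$.

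For $j=(i,sL)$, let $\alpha_{jk}=1$ if $k\in S_s$, and let $\alpha_{jk}=\theta$ otherwise. Define
$$q_{jk}=\alpha_{jk}\,\sigma^{(l-s)L},\qquad U_k(a)=\max_jq_{jk}\,\sigma^{\Delta_j+a_j}.$$
The accuracy $q_{jk}\le1$ is nondecreasing in $s$, because $\sigma^L\le\theta$. This is the Gaussian form of (5), so both assumptions hold with $\kappa=1$ and $w_k\le N/\theta$.

Up to a common factor, $U_k(a)=\max_j\alpha_{jk}\sigma^{a_j}$. A choice of processing times selects at most $N$ subsets. If these cover a fraction $y$ of $\mathcal K$, every schedule has gain at most $(y+\theta)|\mathcal K|$. If they cover all of $\mathcal K$, round robin has gain at least $(1-\theta)|\mathcal K|$.

In the first case above, the assumed algorithm therefore gives
$$\mathbb Ey\ge(1-1/e+\varepsilon)(1-\theta)-\theta\ge1-1/e+2\theta .$$
So $y>1-1/e+\theta$ with probability at least $\theta$. This never happens in the second case, and hence NP = RP. ∎

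### F. Proof of Theorem 3

Fix any age vector $a$. Let $f_j(s\mid x)$ be the increase in $U(x)$ when $x_j$ is replaced by $\min\{x_j,s\}$. By Lemma 1(a), it is nondecreasing in $x$. Moreover,
$$V(a^j)-V(a+r_j)=\sum_{s\ge0}f_j(s\mid a+r_j+s).$$

Take any schedule, with ages $a^*(t)$. An action chosen at time $t'$ ends at time $t'+r_j$, when the next action is chosen. Let $e(t)$ be the time elapsed at $t$ since the latest choice. Every delivery $(j,d)$ with $d\le t$ occurs at a time of choice, so $e(t)\le t-d$.

Adding these deliveries one at a time to the vector $a+e(t)$ gives
$$\begin{aligned}U(a^*(t))&\le U(a+e(t))+\sum_{(j,d):\,d\le t}f_j\big(t-d\mid a+e(t)\big)\\&\le U(a+e(t))+\sum_{(j,d):\,d\le t}f_j\big(t-d\mid a+r_j+t-d\big).\end{aligned}$$
Now sum over $t$. Each action $j$ of the schedule contributes at most $r_jI_j(a)$ to the right side. Hence $\mathrm{OPT}_\tau\le\max_jI_j(a)$.

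Suppose that Algorithm 2 takes action $j$ at ages $a$ and collects $y=\sum_{s<r_j}U(a+s)$. Since $V(a+r_j)=V(a)-y$,
$$r_j\,\mathrm{OPT}_\tau\le r_jI_j(a)=2y+V(a^j)-V(a).$$
Sum over the actions. The terms in $V$ telescope, and $0\le V\le V(0)<\infty$. Dividing by the elapsed time proves the theorem. ∎

### G. Verifying the Assumptions

**Mapping.** Let $f$ be a maximum of nonincreasing functions of single coordinates. Then $f(a\wedge a')=\max\{f(a),f(a')\}$ and $f(a\vee a')\le\min\{f(a),f(a')\}$. So (5) is submodular.

Define $w_k$ by $\rho_k^2=e^{-1/w_k}$. We claim that
$$\big(1-\sqrt{s/w_k}\big)\,U_k(a)\le U_k(a+s)\le e^{-s/w_k}\,U_k(a). \tag{13}$$
This is immediate for $\phi(\mu)=\mu^2$. For entropy, we use the series
$$\phi(\mu)=\sum_{n\ge1}\frac{\mu^{2n}}{2n(2n-1)\ln2},$$
whose coefficients sum to $1$.

For $\xi\in[0,1]$, termwise comparison gives $\phi(\xi\mu)\le\xi^2\phi(\mu)$. Chebyshev's sum inequality gives $\phi(\xi\mu)\ge\phi(\xi)\phi(\mu)$. The standard bound $h_2(x)\le2\sqrt{x(1-x)}$ gives $\phi(\xi)\ge1-\sqrt{1-\xi^2}$. Taking $\xi=\rho_k^s$ proves (13).

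Moving deliveries earlier by at most $s$ slots raises no age by more than $s$. So the left side of (13) gives Assumption 2(i). The right side shows that $W_k$ is finite. It also gives Assumption 2(ii), since $e^{-x}\le x^{-1/2}$.

**Kalman fusion.** Define a surrogate in which each reading is exact with probability $\eta=\mu_{jk}^2$ and useless otherwise. It has the form (5).

Process the readings of one cell from oldest to newest. Let $y$ be the variance explained by the Kalman filter, and let $x$ be the surrogate gain. Both start at $0$, and both are multiplied by $\rho_k^2$ in each slot. A reading changes them to
$$y'=y+\frac{\eta(1-y)^2}{1-\eta y},\qquad x'=x+\eta(1-x).$$
We have
$$\tfrac34-y\le(1-y)^2\le\frac{(1-y)^2}{1-\eta y}\le1-y .$$
By induction, $\frac34x\le y\le x$. Theorem 1 applied to the surrogate gives the stated ratio.

**Separable costs.** The gain of each mode is a nonnegative combination of the functions $\mathbf 1\{a_j<w\}$ for $w=1,\dots,H$. Take these terms as the components, with time scale $w$. Assumptions 1 and 2(ii) are immediate.

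For 2(i), a delivery contributes $\min\{g,w\}$, where $g$ is the distance to the next delivery in its mode, or $\infty$ if there is none. After the deliveries move earlier by at most $s\le w$ slots, each still covers the first $w-s$ slots of its original interval. Finally,
$$\min\{g,w-s\}\ge(1-s/w)\min\{g,w\}\ge\big(1-\sqrt{s/w}\big)\min\{g,w\}.$$
For $s>w$ there is nothing to prove. ∎
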